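\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Far Can FedCross Favor Flat Valleys? Tight Small-Step Escape Limits for Synchronizing Strategies under IID Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedCross trains $K$ middleware models and fuses each with one collaborator per round. Its accuracy has been attributed to escaping sharp valleys and staying in flat ones, but this effect has not been proved or quantified. We determine how large it can be for IID clients with isotropic Gaussian gradient noise, as the learning rate tends to zero. We consider valleys of bounded condition number whose slope is large compared with the noise in one coordinate. Escape time is measured by an \emph{effective batch size} $b$, the number of clients with which FedAvg has the same escape exponent. Up to arbitrarily small errors, every selection strategy that keeps the models synchronized has $2\le b\le K$. In-order selection has $b=K$ regardless of sharpness. Lowest-similarity selection, with Euclidean distance, has $b\le4(K-1)/K$ in sharp valleys, whereas in flat high-dimensional valleys $b$ approaches $K$ as the fusion weight approaches one. Finally, we construct a strategy with $b=2$ in sharp valleys and $b=K$ in flat ones. In this setting, flatness can therefore compensate for a factor $K/2$ in valley depth, and no more.
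\end{abstract}

\section{Introduction}

Federated Learning (FL) usually follows FedAvg \cite{fedavg}, which merges all local models into one after every round. FedCross, proposed by Hu et al.\ \cite{fedcross}, keeps $K$ middleware models instead. Each model is trained on a client and then fused with one collaborator, with weights $\alpha$ and $1-\alpha$. The default configuration takes $\alpha=0.99$ and chooses the least similar model as the collaborator.

Hu et al.\ explain the resulting accuracy through the loss landscape: cross-aggregation is said to free the models from sharp valleys in which FedAvg remains trapped. Their plots show flatter solutions even for IID clients, where conflicting objectives cannot be the reason. Their theorem, however, is an $O(1/t)$ rate for in-order selection on strongly convex losses, and says nothing about escape. There is also a reason for doubt. With small steps and isotropic Gaussian noise, the exponent of the classical escape time depends on the depth of a valley and not on its sharpness \cite{fw}.

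A simple example shows why selection can matter. To move the FedAvg model uphill by a vector $a$, the cheapest fluctuation of standard Gaussian noise shifts all $K$ models by $a$. Its cost in log-probability is $K|a|^2/2$. Under lowest-similarity selection, shift just one model by $2a$. All other models choose it, it chooses one of them, and the two groups meet halfway. The same displacement now costs $4|a|^2/2$, whatever $K$ is. The shortcut requires the shifted model to stand out against the noise in all $d$ coordinates. Steep walls are climbed in large steps, which stand out, while gentle walls are climbed in small steps, which do not. This raises the question: \emph{how strongly can collaborator selection favor flat valleys, and how close does FedCross come to that limit?}

We answer it for IID clients, isotropic Gaussian noise of total variance $\sigma^2$, and learning rate $\eta\to0$. Write the time to escape a valley of depth $H$ as $\exp(2b\,dH/(\eta\sigma^2))$. For a valley with curvature $\mu$ and bounded condition number, let $S=\mu H/\sigma^2$. We require $S\gg1/d$, and call the valley sharp if $S\gg1$ and flat if $S\ll1$. Omitting arbitrarily small errors in $b$, our contributions are as follows.

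\begin{itemize}
\item We prove that $2\le b\le K$ for every synchronizing strategy, however adaptive. FedAvg and in-order FedCross have $b=K$ in sharp and flat valleys alike (Theorem~\ref{t:all}).
\item We prove that Euclidean lowest-similarity selection has $b\le4(K-1)/K$ in sharp valleys. This constant is exact for $d=1$ and $\alpha\ge2/3$ (Theorem~\ref{t:far}).
\item For the same strategy in flat valleys, we prove a lower bound on $b$ that tends to $K$ as $\alpha\to1$. At $K=10$ and $\alpha=0.99$, flat valleys have $b\ge6.3$ and sharp ones have $b\le3.6$. Both bounds extend to cosine similarity if the model has a frozen block of large norm.
\item We construct a threshold strategy that attains $b=2$ in sharp valleys and $b=K$ in flat ones, for every $\alpha\in[1/2,1)$ (Theorem~\ref{t:thr}). The ratio $K/2$ is thus optimal among synchronizing strategies.
\end{itemize}

Section~\ref{s:pre} gives the model and related work. Section~\ref{s:main} contains the construction and the proofs. Section~\ref{s:dis} compares the strategies and states the limitations, and Section~\ref{s:con} concludes.

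\section{Preliminaries and Related Work}\label{s:pre}

\subsection{Preliminaries}

Fix $K\ge3$, $\alpha\in[1/2,1)$ and $\delta=1-\alpha$. In round $t$, model $w_t^i\in\mathbb R^d$ takes $E$ local SGD steps with learning rate $\eta$ and becomes $v_t^i=w_t^i+u_t^i$. A \emph{strategy} chooses collaborators $s_t(i)\ne i$, possibly at random and using the whole history. The server then sets
\begin{equation*}
w_{t+1}^i=\alpha v_t^i+\delta v_t^{s_t(i)},\quad\text{i.e.,}\quad w_{t+1}=A_tv_t,
\end{equation*}
where $A_t$ is row-stochastic. The global model is the average $\bar w_t$. FedAvg is the same recursion with $A_t=\mathbf 1\mathbf 1^\top/K$.

The \emph{in-order} strategy takes $s_t(i)=i+1+(t\bmod(K-1))$ modulo $K$. A strategy is \emph{$\nu$-farthest} if it always satisfies
\begin{equation*}
|v_t^i-v_t^{s_t(i)}|^2\ge(1-\nu)\max_j|v_t^i-v_t^j|^2 ,
\end{equation*}
where $|\cdot|$ is the Euclidean norm. The case $\nu=0$ is lowest-similarity selection with Euclidean distance and arbitrary tie-breaking. Section~\ref{s:cos} uses $\nu>0$ to treat cosine similarity.

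Let $R(x)=\max_{i,j}|x^i-x^j|$. A strategy is \emph{synchronizing} if there are $M\ge1$ and $\rho\in(0,1)$, independent of $\eta$ and $d$, such that for all increments $u_j$ and all $t_0\le t$,
\begin{equation}\label{e:sync}
R(w_t)\le M\rho^{t-t_0}R(w_{t_0})+M\sum_{j=t_0}^{t-1}\rho^{t-j}R(u_j).
\end{equation}
This formalizes the requirement in \cite{fedcross} that the models remain similar enough to be averaged. FedAvg trivially satisfies it.

\begin{assumption}\label{a:noise}
All clients have the same $L$-smooth loss $F$ on $\mathbb R^d$. Each stochastic gradient is $\nabla F$ plus an independent $\mathcal N(0,\sigma^2I/d)$ vector.
\end{assumption}

\begin{assumption}\label{a:valley}
$F(w^\star)=0$, and the valley $\Omega$ is the connected component of $\{F<H\}$ containing $w^\star$. For some $\mu>0$ and $\kappa\ge1$, all $w\in\Omega$ satisfy $F(w)\ge\frac\mu2|w-w^\star|^2$ and
\begin{equation*}
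2\mu F(w)\le|\nabla F(w)|^2\le2\kappa^2\mu F(w).
\end{equation*}
\end{assumption}

Both assumptions are in force throughout. The second holds, for example, in a quadratic valley with Hessian spectrum in $[\mu,\kappa^2\mu]$. It does not require convexity, and $F$ may have other valleys. The \emph{sharpness} of the valley is $S=\mu H/\sigma^2$.

All models start at $w^\star$. Let $\tau$ be the first round with $\bar w_\tau\notin\Omega$, and let $h=dH/(\eta\sigma^2)$. With all other parameters fixed and $\eta\to0$, we write
\begin{align*}
b\ge\beta&\quad\text{if}\quad\Pr(\tau\ge e^{2\beta h})\to1,\\
b\le\beta&\quad\text{if}\quad\Pr(\tau\le e^{2\beta h})\to1.
\end{align*}
This notation does not presume that $(\log\tau)/h$ converges.

\subsection{Related Work on Escape and Selection}

The closest results fall into three categories.

\emph{Exit-time analyses} originate in the theory of Freidlin and Wentzell \cite{fw}. For strongly and symmetrically coupled bistable particles, Berglund, Fernandez and Gentz \cite{bfg} show that the barrier is multiplied by the number of particles. Our value $b=K$ for in-order selection is the analogue of their result. Barriers can be lowered by repulsive interactions \cite{repulsive} or by interactions that use loss values \cite{softmin}. Kantas et al.\ \cite{kantas} study weakly interacting agents as a way to smooth the loss.

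\emph{Explanations of flatness} usually rely on structure in the noise. Xie et al.\ \cite{xie} obtain an exponential preference for flat minima from noise whose covariance follows the Hessian. With heavy-tailed noise, exit times are governed by valley width \cite{heavy}. In decentralized SGD, disagreement between workers acts as a curvature penalty \cite{zhu,wang}. In our setting the noise is Gaussian, isotropic and identical in all valleys, and the disagreement vanishes with $\eta$.

\emph{State-dependent averaging} includes maximal-dissent gossip \cite{verma}, whose doubly stochastic updates converge on convex problems. Moving halfway to the farthest agent is the ApproachExtreme rule of F\"ugger and Nowak \cite{fn}, who prove dimension-free contraction without noise. The farthest-neighbor case of Lemma~\ref{l:sync} is a simple relative of their theorem.

We use several known tools. Lemmas~\ref{l:ret} and~\ref{l:esc} adapt the usual supermartingale and change-of-measure arguments for exit times. The weights $\pi_t$ and the variance identity in Lemma~\ref{l:ideal} come from the theory of absolute probability sequences \cite{touri}. Their sum of squares is analogous to the squared long-term contributions of population genetics \cite{wray}. To our knowledge, no earlier work gives escape exponents for similarity-based selection, or limits that hold over all synchronizing strategies.

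\section{Our Construction and Analysis}\label{s:main}

\subsection{Overview}

Over a long block of rounds, the global model moves by a weighted sum of the local noises. The difficulty is that the weights depend on the noise, including future noise. We proceed in three steps.
\begin{itemize}
\item \textbf{Step 1 (Retention).} A union bound over selection sequences turns an upper bound on the squared weights into a lower bound on $b$.
\item \textbf{Step 2 (Escape).} Explicit shifts of the noise steer the models uphill and give upper bounds on $b$.
\item \textbf{Step 3 (Geometry).} Under typical high-dimensional noise, farthest selection has nearly uniform weights when $\alpha$ is close to one. We prove this by comparing the volume spanned by the models with their circumradius.
\end{itemize}

\subsection{The Threshold Strategy}

Let $\Theta$ be a constant depending only on $K$, $\alpha$ and $E$, fixed in the proof of Theorem~\ref{t:thr}. In round $t$ the server acts as follows.
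\begin{itemize}
\item If $R(v_t)\le\Theta\eta\sigma\sqrt E$, it uses the in-order collaborators.
\item Otherwise it performs a \emph{pair round}: $s_t(1)=2$, and $s_t(i)=1$ for all $i\ne1$.
\end{itemize}
The strategy needs the noise level, but no information about the valley and no additional communication.

\subsection{Escape-Time Analysis}

\subsubsection{Notations}

Rescale by $z=(w-w^\star)/(\eta\sigma\sqrt{E/d})$ and $\Phi(z)=dF(w)/(\eta\sigma^2)$, and express $v_t$, $u_t$ and $\Omega$ in the new units. A local step becomes
\begin{equation*}
z\leftarrow z-\nabla\Phi(z)/E+\zeta/\sqrt E,\qquad\zeta\sim\mathcal N(0,I).
\end{equation*}
The function $\Phi$ is $\ell$-smooth with $\ell=\eta EL$, and the valley has depth $h$. With $G=\sqrt{2ESd}$, Assumption~\ref{a:valley} gives, on $\Omega$,
\begin{equation}\label{e:valley}
G\sqrt{\tfrac\Phi h}\le|\nabla\Phi|\le\kappa G\sqrt{\tfrac\Phi h},\qquad|z|\le\tfrac{2h}G\sqrt{\tfrac\Phi h}.
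\end{equation}
Let $\xi_t^i\sim\mathcal N(0,I)$ be the total noise added to model $i$ in round $t$. Let $N_t$ be the sum of the norms of all $KE$ vectors $\zeta$ of that round.

A state is \emph{calm} if $R(z)\le h^{2/3}$. A \emph{block} consists of $n=\lceil h^{3/4}\rceil$ rounds, so $h^{2/3}=o(n)$ and $n\ell=o(1)$. It is \emph{admissible} if it starts in a calm state with $\bar z\in\Omega$. Inside a block we number the rounds from $0$, condition on the past, and put
\begin{gather*}
g=\nabla\Phi(\bar z_0),\qquad\pi_t^\top=\tfrac1K\mathbf 1^\top A_{n-1}\cdots A_t,\\
X=\sum_{t<n}\sum_i\pi_t^i\xi_t^i,\qquad Q=\sum_{t<n}|\pi_t|^2 .
\end{gather*}
Each $\pi_t$ is a probability vector.

Constants $c,c_1,\dots$ and $C$ depend only on $K,\alpha,E,\kappa,M,\rho$ and the accuracy parameters $\eps,m,\nu$ introduced below. In particular they do not depend on $d$ or $S$. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $\eta\to0$ with everything else fixed, uniformly over the past, and $\eta$ is assumed small enough.

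\subsubsection{Proofs of Key Lemmas}

\begin{lemma}\label{l:sync}
The in-order strategy, the threshold strategy, and all $\nu$-farthest strategies with $\nu\le1/2$ are synchronizing, with $M$ and $\rho$ depending only on $K$ and $\alpha$.
\end{lemma}

\begin{proof}
A stochastic matrix never increases $R$. If one of its columns has all entries at least $x$, it contracts $R$ by the factor $1-x$. A pair round has such a column with $x=\delta$, and a product of $K-1$ consecutive in-order rounds has one with $x=\delta\alpha^{K-2}$. Expanding $w_{t+1}=A_t(w_t+u_t)$ proves the first two cases.

For the last case, let $x$ be the uploaded models, $y=Ax$, and $d_{ij}=|x^i-x^j|$. Expanding the square gives
\begin{multline}\label{e:pair}
|y^i-y^j|^2=\alpha^2d_{ij}^2+\delta^2d_{s(i)s(j)}^2\\
+\alpha\delta\big(d_{i\,s(j)}^2-d_{i\,s(i)}^2+d_{j\,s(i)}^2-d_{j\,s(j)}^2\big).
\end{multline}
The bracket is at most $2\nu R(x)^2$. Hence $R(y)^2\le(1-\alpha\delta)R(x)^2$, which implies \eqref{e:sync}.
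\end{proof}

From now on the strategy is synchronizing, and $\varrho=(1+\rho)/2$.

\begin{lemma}\label{l:block}
(a) For all $t_0\le t$,
\begin{equation}\label{e:spread}
R(z_t)\le M\varrho^{t-t_0}R(z_{t_0})+2M\sum_{j=t_0}^{t-1}\varrho^{t-j}N_j .
\end{equation}
For any fixed $x$, with probability tending to one, all rounds $t\le e^{xh}$ have $N_t\le h^{3/5}$ and a calm state.

(b) In an admissible block, all local iterates lie within $W=2(h^{2/3}+n|g|+\sum_{t<n}N_t)$ of $\bar z_0$. Moreover, $|u_t^i+g-\xi_t^i|\le\ell W$, and
\begin{equation}\label{e:move}
|\bar z_n-\bar z_0+ng-X|\le h^{2/3}+n\ell W.
\end{equation}

(c) For every $p\in\mathbb R^d$, $\ \Ex\,e^{\ip pX-|p|^2Q/2}\le K^{Kn}$.
\end{lemma}

\begin{proof}
(a) During round $t$, simultaneous local iterates are at most $e^\ell(R(z_t)+N_t)$ apart. Therefore
\begin{equation}\label{e:rel}
R(u_t-\xi_t)\le2\ell\,(R(z_t)+N_t),
\end{equation}
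and $R(u_t)\le2\ell R(z_t)+2N_t$. Insert this into \eqref{e:sync}. The discrete Gr\"onwall inequality gives \eqref{e:spread} once $\rho(1+2M\ell)\le\varrho$. By Gaussian concentration, $\Pr(N_t>h^{3/5})\le e^{-ch^{6/5}}$. A union bound and \eqref{e:spread} give the second claim.

(b) Let $W'$ be the largest distance of an iterate from $\bar z_0$. Aggregation takes convex combinations, so $W'\le W/2+n\ell W'$, and hence $W'\le W$. Smoothness gives the bound on $u_t^i$. Then \eqref{e:move} follows from $\bar z_n=\sum_i\pi_0^iz_0^i+\sum_{t,i}\pi_t^iu_t^i$.

(c) For each fixed sequence of selections, the corresponding exponential has mean one. The realized exponential is at most the sum over all sequences, of which there are at most $K^{Kn}$.
\end{proof}

\begin{lemma}[Retention]\label{l:ret}
Let $D\in[1/K,1]$. Suppose every admissible block satisfies
\begin{equation}\label{e:mgf}
\log\Ex\,e^{\ip pX}\le n\big(D|p|^2/2+c_1\big)\quad\text{for }|p|\le2K\kappa G.
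\end{equation}
If $\eps\le1/8$ and $G^2\ge(c_1+1)/\eps^2$, then $b\ge(1-6\eps)/D$.
\end{lemma}

\begin{proof}
By smoothness and \eqref{e:move}, the increment $\Phi(\bar z_n)-\Phi(\bar z_0)$ is at most
\begin{equation*}
-n|g|^2+\ip gX+|g|(h^{2/3}+n\ell W)+\ell W^2/2 .
\end{equation*}
The last two terms sum to at most $o(1)(n+\sum_tN_t^2)$, so their exponential moments of any fixed order are $e^{o(n)}$. Put $\theta=2(1-\eps)^2/D\ge1$. H\"older's inequality and \eqref{e:mgf} with $p=\theta g/(1-\eps)$ give
\begin{equation}\label{e:drift}
\log\Ex\,e^{\theta(\Phi(\bar z_n)-\Phi(\bar z_0))}\le n\big(c_1+1-\eps\theta|g|^2\big).
\end{equation}
By \eqref{e:valley}, this is nonpositive if $\Phi(\bar z_0)\ge\eps h$.

Cut the run into blocks and let $Z_j=e^{\theta\Phi(\bar z_{jn})}$. Let $J$ be the first block that is inadmissible or starts with $\Phi\ge(1-\eps)h$. For $j<J$, \eqref{e:drift} gives $\Ex[Z_{j+1}\mid\text{past}]\le Z_j+e^{2\theta\eps h}$. Thus $\Ex Z_{j\wedge J}\le(1+j)e^{2\theta\eps h}$. Take $j=\lceil e^{\theta(1-4\eps)h}\rceil$. By Markov's inequality,
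\begin{equation*}
\Pr\big(J\le j,\ \Phi(\bar z_{Jn})\ge(1-\eps)h\big)\to0 .
\end{equation*}

It remains to exclude other ways of stopping or exiting. A block has $\sum_tN_t>h^{0.9}$ with probability at most $e^{-ch^{1.05}}$. So, with probability tending to one, no block up to $j$ does, and all states are calm. Each block before $J\wedge j$ then has $W=o(h)$. By \eqref{e:valley}, it starts at distance at least $\eps h/(\kappa G)$ from $\partial\Omega$, so it stays in $\Omega$. Hence $\Pr(\tau>jn)\to1$, and $b\ge\theta(1-4\eps)/2\ge(1-6\eps)/D$.
\end{proof}

For $\beta\in[1,K]$ and $\gamma\ge1$, call a strategy \emph{$(\beta,\gamma)$-steerable} if the following holds for every admissible block and every vector $a$ with $\gamma\le|a|\le2\kappa G$. With probability at least $e^{-n(\beta|a|^2/2+1)}$, the block ends in a calm state and
\begin{equation*}
|\bar z_n-\bar z_0-n(a-g)|\le\gamma n .
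\end{equation*}
We call this event a \emph{success}, and $n(\beta|a|^2/2+1)$ its \emph{cost}.

\begin{lemma}[Escape]\label{l:esc}
If the strategy is $(\beta,\gamma)$-steerable, $\eps\le1/8$ and $G\ge\gamma/\eps^2$, then $b\le\beta+7K\kappa^2\eps$.
\end{lemma}

\begin{proof}
Start from any calm state with $\bar z\in\Omega$, and consider a run of successes with the following choices of $a$.

While $\Phi(\bar z)<\eps^2h$, use one fixed vector $a$ of norm $3\kappa\eps G$. Here $|g|\le\kappa\eps G$, so each success advances by at least $n\eps G$ along $a$. By \eqref{e:valley}, this region has diameter at most $4\eps h/G$. The stage thus lasts at most $4h/(nG^2)+1$ blocks. Each costs at most $6K\kappa^2\eps^2G^2n$, for a total of at most $24K\kappa^2\eps^2h+O(n)$.

Once $\Phi(\bar z)\ge\eps^2h$, we have $|g|\ge\eps G\ge\gamma/\eps$, and we use $a=2g$. By smoothness, a success raises $\Phi$ by at least
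\begin{equation*}
(1-\eps)n|g|^2-2\ell n^2|g|^2\ge(1-2\eps)n|g|^2,
\end{equation*}
and it costs at most $2\beta(1+\eps)n|g|^2$. The total rise inside $\Omega$ is at most $h$. This stage therefore leaves $\Omega$ within $O(h)$ rounds, at cost at most $2\beta(1+4\eps)h+O(n)$.

Every run of successes thus exits at total cost at most $I=2(\beta+6K\kappa^2\eps)h$. By backward induction over the blocks, exit within $O(h)$ rounds has conditional probability at least $e^{-I}$. Consequently, the probability of remaining calm and in $\Omega$ for $T=e^{I+2K\kappa^2\eps h}$ rounds is at most $(1-e^{-I})^{T/O(h)}\to0$. Lemma~\ref{l:block}(a) completes the proof.
\end{proof}

Let $\beta_K=4(K-1)/K$.

\begin{lemma}[Steering]\label{l:steer}
(a) Every synchronizing strategy is $(K,K+1)$-steerable.
(b) Every $\nu$-farthest strategy with $\nu\le1/2$ is $(\beta_K,c\sqrt d)$-steerable.
(c) The threshold strategy is $(2,c\sqrt d)$-steerable.
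\end{lemma}

\begin{proof}
For standard Gaussian measure, a symmetric set $\mathcal B$ and a fixed vector $y$ satisfy $\Pr(\mathcal B+y)\ge e^{-|y|^2/2}\Pr(\mathcal B)$. This follows by averaging the density ratio at $\pm x$. Shifting one $\xi_t^i$ by $a$ means shifting its $E$ constituents by $a/\sqrt E$, which contributes $|a|^2$ to $|y|^2$. In each case below, \eqref{e:spread} shows that the final state is calm.

(a) Let $\mathcal B$ be the event that $\max_tN_t\le\log n$ and that $|X|\le Kn$ for every fixed selection sequence. For one sequence, $X\sim\mathcal N(0,QI)$ with $Q\le n$. The second condition thus fails with probability at most $K^{Kn}e^{-(K\sqrt n-\sqrt d)^2/2}$, which tends to zero since $K/2>\log K$. Hence $\Pr(\mathcal B)\to1$. Shift every $\xi_t^i$ by $a$. On the shifted event, $|X-na|\le Kn$ and $W=O(n\log n)$, so \eqref{e:move} gives the claim.

For (b) and (c), let $\mathcal B=\{N_t\le2KE\sqrt d\text{ for all }t<n\}$. By Markov's inequality and independence, $\Pr(\mathcal B)\ge2^{-n}$. On the shifted event $\ell W=o(1)$, so each $u_t^i$ lies within $B=3KE\sqrt d$ of its shift minus $g$. Apply no shift in the first $\lceil\sqrt n\rceil$ rounds, which move $\bar z$ by $o(n)$. By \eqref{e:spread}, we can choose $B'=c_2\sqrt d\ge2B/\delta$ such that $R(z)\le B'-2B$ after these rounds. Afterwards $R(z)=O(1)$. Let $\hat a=a/|a|$.

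(b) Take $\gamma=8B'$. In each remaining round, shift model $1$ by $2(K-1)a/K$ and every other model by $2a/K$. The squared shifts sum to $\beta_K|a|^2$. We show by induction that
\begin{equation*}
R(z^2,\dots,z^K)\le B'-2B,\qquad\ip{\hat a}{z^1-z^2}\ge-B'.
\end{equation*}
Given these bounds, $v^2,\dots,v^K$ have diameter at most $B'$, and
\begin{equation*}
\ip{\hat a}{v^1-v^2}\ge\tfrac23|a|-B'-2B\ge3B'.
\end{equation*}
Each of $v^2,\dots,v^K$ is then at least $2B'$ from $v^1$, so each selects model $1$. Their new diameter is at most $\alpha B'\le B'-2B$. The new difference $z^1-z^2$ is
\begin{equation*}
(1-2\delta)(v^1-v^2)+\delta(v^{s(1)}-v^2),
\end{equation*}
which completes the induction. Aggregation moves the midpoint of models $1$ and $2$ by $\delta(v^{s(1)}-v^2)/2$. This midpoint therefore advances by $a-g$ per round, with error at most $B+B'\le2B'$. Since it stays within $O(1)$ of $\bar z$, the claim follows.

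(c) Take $\gamma=8B'+\Theta\sqrt d$, and shift only models $1$ and $2$, each by $a$. We maintain $|z^1-z^2|\le B'-2B$ and $\ip{\hat a}{z^1-z^3}\ge-B'$. These bounds give $\ip{\hat a}{v^1-v^3}>\Theta\sqrt d$, which is the threshold in the rescaled units. The round is thus a pair round. The new differences are $(1-2\delta)(v^1-v^2)$ and $\alpha(v^1-v^3)+\delta(v^2-v^1)$, so both bounds persist. Aggregation preserves the midpoint of models $1$ and $2$, and we conclude as in (b).
\end{proof}

We now turn to flat valleys. Cut a block into \emph{windows} of $m$ rounds, leaving fewer than $m$ rounds at the end. At the start of a window, choose an orthonormal basis $(e_l)$ of the span of the differences $z^i-z^1$. Let $Y$ be the largest of
\begin{equation*}
\big||\zeta|^2/d-1\big|,\qquad|\ip\zeta{\zeta'}|/d,\qquad|\ip\zeta{e_l}|/\sqrt d,
\end{equation*}
over all $l$ and all distinct noise vectors $\zeta,\zeta'$ of the window. Put $B_1=1+2MKE/(1-\varrho)$. The window is \emph{$\nu$-good} if $Y\le\nu$ and it starts with $R(z)\le B_1\sqrt d$.

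\begin{lemma}\label{l:win}
Let $D\in[1/K,3/4]$. Suppose that, for some $m$ and $\nu>0$, every $\nu$-good window has $\sum_t|\pi_t|^2\le mD$. Then for every $\eps>0$ there is $C$ such that $b\ge1/D-\eps$ whenever $C/d\le S\le1/C$.
\end{lemma}

\begin{proof}
Consider an admissible block. In window $j$ we have $N_t\le KE\sqrt d\,(1+Y_j)$. By \eqref{e:spread},
\begin{equation*}
\frac{R(z_{jm})}{\sqrt d}\le B_1-1+M\varrho^{jm}h^{2/3}+c\sum_{i<j}\varrho^{(j-1-i)m}Y_i .
\end{equation*}
Summing the last two terms over $j$ bounds the number of windows that start with $R>B_1\sqrt d$. At most $\sum_jY_j/\nu$ windows have $Y_j>\nu$. Since $|\pi_t|\le1$,
\begin{equation}\label{e:Q}
Q\le nD+c_3\sum_jY_j+o(n).
\end{equation}
Before absolute values are taken, each variable defining $Y_j$ has conditional log-moment generating function at most $2x^2/d$ for $|x|\le d/4$. Hence $\log\Ex[e^{xY_j}\mid\text{past}]\le c_4+2x^2/d$ for $0\le x\le d/4$.

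Let $\eps'>0$ be small. H\"older's inequality and Lemma~\ref{l:block}(c), applied to $(1+\eps')p$, give
\begin{equation*}
\log\Ex e^{\ip pX}\le nK\log K+\tfrac{\eps'}{1+\eps'}\log\Ex e^{\frac{(1+\eps')^2}{2\eps'}|p|^2Q}.
\end{equation*}
By \eqref{e:Q}, the right side is at most
\begin{equation*}
n\big((1+\eps')D|p|^2/2+2x^2/d+K\log K+c_4+1\big),
\end{equation*}
where $x=(1+\eps')^2c_3|p|^2/(2\eps')$, provided that $x\le d/4$. In \eqref{e:mgf} we only need $|p|^2\le8K^2\kappa^2ESd$. If $S$ is below a small constant, then indeed $x\le d/4$, and also $2x^2/d\le\eps'|p|^2/2$. So \eqref{e:mgf} holds with $(1+\eps')D+\eps'$ in place of $D$. Since $G^2=2ESd$, Lemma~\ref{l:ret} applies once $Sd$ exceeds a large constant.
\end{proof}

The next lemma treats exactly orthogonal noise. Define
\begin{gather*}
\omega=\frac{(K+1)\delta}\alpha,\qquad\chi=\frac\omega2+(1+\sqrt\omega)\sqrt{\frac\omega K},\\
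D_0=\frac1K+2\delta+\chi^2 .
\end{gather*}
Then $D_0-1/K$ is at most an absolute constant times $\delta+K^2\delta^2$.

\begin{lemma}\label{l:ideal}
In a Euclidean space, let $R(z_0)\le B_1$. Let the vectors $\xi_t^i$, $t<m$, be orthonormal and orthogonal to all $z_0^i-z_0^j$. Let $v_t=z_t+\xi_t$ and $z_{t+1}=A_tv_t$, with $0$-farthest selection. For any probability vector $\pi_m$, set $\pi_t^\top=\pi_{t+1}^\top A_t$. Then, uniformly in these data,
\begin{equation*}
\frac1m\sum_{t<m}|\pi_t|^2\le D_0+o(1)\qquad(m\to\infty).
\end{equation*}
\end{lemma}

\begin{proof}
Put $k=K/(K-1)$ and $\Lambda=1/(2k\delta)$. For a probability vector $\lambda$, let $\Var_\lambda(x)=\frac12\sum_{i,j}\lambda^i\lambda^j|x^i-x^j|^2$. We use the standard dual formula $r(x)^2=\max_\lambda\Var_\lambda(x)$ for the radius of the smallest enclosing ball. Let $V_t$ be the Gram matrix of the vectors $v_t^i-\bar v_t$. Its determinant and eigenvalues are taken on $\mathbf 1^\perp$, and $\Pi$ is the projection onto $\mathbf 1^\perp$.

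\emph{Volume.} The map $s_t$ has no fixed point. A cycle of length $l\ge2$ contributes the factor $\alpha^l-(-\delta)^l\ge(\alpha^2-\delta^2)^{l/2}$ to $\det A_t$, and every other index contributes $\alpha$. So $\det A_t\ge(1-2\delta)^{K/2}$. Since $A_t\mathbf 1=\mathbf 1$, this is also the determinant of $\Pi A_t\Pi$ on $\mathbf 1^\perp$. We have $V_{t+1}=\Pi A_tV_tA_t^\top\Pi+\Pi$, and Minkowski's determinant inequality gives
\begin{equation*}
(\det V_{t+1})^{\frac1{K-1}}\ge(1-2\delta)^k(\det V_t)^{\frac1{K-1}}+1 .
\end{equation*}
As $(1-2\delta)^k\ge1-2k\delta$, the fixed point of this recursion is at least $\Lambda$.

\emph{Radius.} Write $x=v_t$, $y=z_{t+1}$, $r=r(x)$ and $\Delta_i=|x^i-x^{s(i)}|$. Let $x^\circ$ be the center of the smallest ball containing $x$, and let $\lambda$ attain $r(y)^2$. Farthest selection gives $|x^i-x^j|^2\le\Delta_i\Delta_j$. By Cauchy--Schwarz,
\begin{equation*}
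2\Var_\lambda(x)\le\sum_{i\ne j}\lambda^i\lambda^j\Delta_i\Delta_j\le\frac1k\sum_i\lambda^i\Delta_i^2 .
\end{equation*}
For every point $a$,
\begin{equation}\label{e:cvx}
|y^i-a|^2=\alpha|x^i-a|^2+\delta|x^{s(i)}-a|^2-\alpha\delta\Delta_i^2 .
\end{equation}
Using \eqref{e:cvx} with $a=x^\circ$, and then \eqref{e:pair} with $\nu=0$, we obtain
\begin{align*}
r(y)^2&\le r^2-2k\alpha\delta\Var_\lambda(x),\\
r(y)^2&\le\alpha^2\Var_\lambda(x)+\delta^2r^2 .
\end{align*}
Eliminating the variance gives $(\alpha+2k\delta)r(y)^2\le(\alpha+2k\delta^3)r^2$. The next noise adds $1-|\lambda|^2\le1/k$ to each $\Var_\lambda$, and so at most $1/k$ to the squared radius. The resulting recursion for $Kr(v_t)^2$ has fixed point
\begin{equation*}
(K-1)\frac{\alpha+2k\delta}{1-\delta^2}\Lambda\le(K-1+\omega)\Lambda .
\end{equation*}

\emph{Distances.} In this paragraph we omit errors that tend to zero uniformly as $t\to\infty$, and write $V=V_t$. The two recursions and the AM--GM inequality give $\det V\ge\Lambda^{K-1}$ and
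\begin{equation*}
(K-1)\Lambda\le\tr V\le Kr^2\le(K-1+\omega)\Lambda .
\end{equation*}
If $\Lambda\psi_j$ are the eigenvalues of $V$, then
\begin{equation*}
\sum_j(\sqrt{\psi_j}-1)^2\le\sum_j(\psi_j-1-\log\psi_j)\le\omega .
\end{equation*}
Thus $\|V\|\le(1+\sqrt\omega)^2\Lambda$. The numbers $f_i=r^2-|x^i-x^\circ|^2$ are nonnegative, and
\begin{equation*}
\sum_if_i+K|x^\circ-\bar x|^2=Kr^2-\tr V\le\omega\Lambda .
\end{equation*}
For a probability vector $\pi=\mathbf 1/K+q$, these bounds imply
\begin{align*}
\sum_iq^iV_{ii}&=-\sum_iq^if_i+2\Big\langle\sum_iq^ix^i,\,x^\circ-\bar x\Big\rangle\\
&\ge-2\chi\Lambda|q| .
\end{align*}
A maximum is at least an average, so $\Delta_i^2\ge(KV_{ii}+\tr V)/(K-1)$. Therefore
\begin{equation}\label{e:dist}
\delta\sum_i\pi^i\Delta_i^2\ge\frac1k-\chi|q| .
\end{equation}

\emph{Weights.} Write $\pi_t=\mathbf 1/K+q_t$, so that $1-|\pi_t|^2=1/k-|q_t|^2$. Apply \eqref{e:cvx} at the common weighted mean $a=\sum_i\pi_{t+1}^iy^i=\sum_i\pi_t^ix^i$. This gives
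\begin{multline*}
\Var_{\pi_{t+1}}(z_{t+1})-\Var_{\pi_t}(z_t)\\
=\frac1k-|q_t|^2-\alpha\delta\sum_i\pi_{t+1}^i\Delta_i^2 .
\end{multline*}
The variances are bounded by the radius recursion. Average over $t<m$, use \eqref{e:dist}, and put $U=\frac1m\sum_t|q_t|^2$. Then
\begin{equation*}
U\le\delta+\chi\sqrt U+o(1)\le\delta+\frac{\chi^2+U}2+o(1).
\end{equation*}
Hence $U\le2\delta+\chi^2+o(1)$. Since $|\pi_t|^2=1/K+|q_t|^2$, the lemma follows.
\end{proof}

\subsubsection{Main Theorems}

Recall that $C$ does not depend on $d$ or $S$, and that Assumptions~\ref{a:noise} and~\ref{a:valley} are in force.

\begin{theorem}\label{t:all}
For every synchronizing strategy and $\eps>0$ there is $C$ such that $S\ge C/d$ implies
\begin{equation*}
2-\eps\le b\le K+\eps .
\end{equation*}
If every $A_t$ is doubly stochastic, as for in-order selection and FedAvg, then also $b\ge K-\eps$.
\end{theorem}

\begin{proof}
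The upper bound follows from Lemmas~\ref{l:esc} and~\ref{l:steer}(a). For the lower bound, since no model selects itself,
\begin{equation*}
\pi_t^i\le\alpha\pi_{t+1}^i+\delta(1-\pi_{t+1}^i).
\end{equation*}
As $\alpha\ge\delta$, backward induction from $\pi_n=\mathbf 1/K$ gives $\pi_t^i\le1/2$. Hence $Q\le n/2$. In the doubly stochastic case $\pi_t=\mathbf 1/K$, and $Q=n/K$. Lemma~\ref{l:block}(c) now gives \eqref{e:mgf} with $c_1=K\log K$ and $D=1/2$ or $D=1/K$, respectively. Apply Lemma~\ref{l:ret}.
\end{proof}

\begin{theorem}\label{t:far}
For every $\eps>0$ there is $C$ such that every $\nu$-farthest strategy with $\nu\le1/C$ satisfies:
\begin{itemize}
\item[(a)] $b\le\beta_K+\eps$ if $S\ge C$;
\item[(b)] $b\ge1/D_0-\eps$ if $C/d\le S\le1/C$;
\item[(c)] $b\ge\beta_K-\eps$ if $S\ge C$, $d=1$, $\nu=0$ and $\alpha\ge2/3$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Since $G/\sqrt d=\sqrt{2ES}$, Lemmas~\ref{l:esc} and~\ref{l:steer}(b) apply.

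(b) By Theorem~\ref{t:all} we may assume $D_0<1/2$. Fix a small $\eps'>0$, and choose $m$ so that the bound of Lemma~\ref{l:ideal} is at most $D_0+\eps'$. We claim that, for small enough $\nu$, the selections of a $\nu$-farthest strategy in a $\nu$-good window also occur in some instance of that lemma.

Divide by $\sqrt d$ and discard common translations, which do not affect distances. For small $\eta$, \eqref{e:spread} and \eqref{e:rel} show that the window follows the recursion of Lemma~\ref{l:ideal}, with additive errors of norm at most $\nu$. The required orthogonality relations hold up to $c\nu$. Consider the Gram matrix of the initial differences, the noises and the errors. It is bounded, and its size does not depend on $d$. For a fixed selection sequence, the $\nu$-farthest conditions are non-strict inequalities that are continuous in this matrix and in $\nu$. If the sequence occurs for arbitrarily small $\nu$, a limit of the Gram matrices gives an instance of Lemma~\ref{l:ideal} with that sequence. There are finitely many sequences, so the claim holds for some $\nu_0>0$ independent of $d$ and $F$.

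A $\nu$-farthest strategy with $\nu\le\nu_0$ is also $\nu_0$-farthest. Lemma~\ref{l:ideal} allows any terminal weights, so Lemma~\ref{l:win} applies with $D=D_0+\eps'$.

(c) For $x\in\mathbb R^K$ define
\begin{equation*}
\Psi(x)=\max_i\Big(\frac{x^i}2+\frac1{2(K-1)}\sum_{j\ne i}x^j\Big).
\end{equation*}
The maximum is attained at a largest coordinate. The function $\Psi$ is monotone and subadditive, commutes with common translations, and satisfies $\bar x\le\Psi(x)\le\bar x+R(x)$.

Suppose the uploaded models span $[0,R]$. A largest one moves to $(1-\delta)R$. It remains largest, because models that move up end at most at $(1+\delta)R/2$, and $\delta\le1/3$. Every other model rises by at most $\delta R$. So aggregation does not increase $\Psi$, and $\Psi(z_n)\le\Psi(z_0)+\sum_t\Psi(u_t)$. By Lemma~\ref{l:block}(b),
\begin{equation*}
X\le\sum_{t<n}\Psi(\xi_t)+o(1)\Big(n+\sum_{t<n}N_t\Big).
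\end{equation*}
Each $\Psi(\xi_t)$ is a maximum of $K$ centered Gaussians of variance $1/\beta_K$, and the rounds are independent. This proves \eqref{e:mgf} for $p\ge0$, with $D=1/\beta_K$ and $c_1=\log K+1$. Reflection handles $p<0$, and Lemma~\ref{l:ret} applies.
\end{proof}

\begin{theorem}\label{t:thr}
There is $\Theta=\Theta(K,\alpha,E)$ with the following property. For every $\eps>0$ there is $C$ such that the threshold strategy has $b\le2+\eps$ if $S\ge C$, and $b\ge K-\eps$ if $C/d\le S\le1/C$.
\end{theorem}

\begin{proof}
In a $1$-good window, $N_t\le2KE\sqrt d$. So \eqref{e:spread} and \eqref{e:rel} give $R(v_t)\le c\sqrt d$ throughout the window. This constant does not depend on $m$ or, by Lemma~\ref{l:sync}, on $\Theta$. Take it as $\Theta$.

All rounds of a $1$-good window are then in-order. Their matrices are doubly stochastic, and each product of $K-1$ consecutive ones has entries at least $\delta\alpha^{K-2}$. Going backward through the window, $\pi_t$ therefore approaches $\mathbf 1/K$ geometrically, so $\sum_t|\pi_t|^2\le m/K+c$ with $c$ independent of $m$. Lemma~\ref{l:win} with large $m$ gives the bound for flat valleys. Lemmas~\ref{l:esc} and~\ref{l:steer}(c) give the bound for sharp valleys.
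\end{proof}

Since $h$ is proportional to the depth, the theorems compare valleys directly. We say that one valley is \emph{held longer} than another if its escape time is larger by a factor exponential in $1/\eta$, with probability tending to one.

\begin{corollary}\label{c:two}
Consider two valleys with the same $d$, $\sigma$ and $\kappa$, depths $H_1,H_2$, and sharpnesses $S_1,S_2\ge C/d$. Here $C$ may also depend on $H_1/H_2$.
\begin{itemize}
\item If $H_1/H_2>K/2$, every synchronizing strategy holds the first valley longer. For FedAvg and in-order selection, $H_1/H_2>1$ suffices.
\item Let $S_1\ge C$ and $S_2\le1/C$. The threshold strategy holds the second valley longer if $H_1/H_2<K/2$. Euclidean lowest-similarity selection does so if $H_1/H_2<1/(\beta_KD_0)$.
\end{itemize}
\end{corollary}

As $\alpha\to1$, the last ratio tends to $K^2/(4(K-1))$, which is more than half of the optimum $K/2$.

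\subsection{Extension to Cosine Similarity}\label{s:cos}

We use the standard cosine, with a product of norms in the denominator; the formula displayed in \cite{fedcross} has a sum there. Suppose the compared parameter vectors include a common frozen block of norm $\Gamma$. In the original units, let $r=1+\sup_\Omega|w|$. On the ball $|v|\le r$, the map $v\mapsto(v,\Gamma)/|(v,\Gamma)|$ sends segments to great-circle arcs. It scales lengths by a factor between $\Gamma/(\Gamma^2+r^2)$ and $1/\Gamma$. Hence lowest-cosine selection is $\nu$-farthest with $\nu=2r^2/\Gamma^2$ whenever all uploaded models lie in this ball.

Couple it with the strategy that uses Euclidean selection in all other rounds. By Lemma~\ref{l:block}(a), the two agree up to round $\min(\tau,e^{xh})$ with probability tending to one, for any fixed $x$. Thus Theorem~\ref{t:far}(a) and (b) hold for lowest-cosine selection when $\Gamma^2\ge2Cr^2$.

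\section{Comparison and Discussion}\label{s:dis}

\subsection{Comparison of Selection Strategies}

Table~\ref{tab} evaluates our bounds at $\alpha=0.99$, for four values of $K$ used in \cite{fedcross}. The entries are computed from the theorems, not from simulations. In-order selection, the strategy covered by the convergence theorem of \cite{fedcross}, has the escape exponent of FedAvg. Lowest-similarity selection separates sharp from flat valleys in all four columns. For $K=10$, it holds a flat valley longer than a sharp one that is $1.75$ times as deep. The threshold strategy does so for every ratio below $5$.

\begin{table}[h]
\centering
\caption{Proved bounds on $b$ at $\alpha=0.99$, up to $\eps$}\label{tab}
\scriptsize
\begin{tabular}{|l|c|c|c|c|}
\hline
Strategy and valley & $K=5$ & $K=10$ & $K=20$ & $K=50$\\
\hline
FedAvg or in-order, both & $5$ & $10$ & $20$ & $50$\\
Farthest, sharp (at most) & $3.2$ & $3.6$ & $3.8$ & $3.92$\\
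Farthest, flat (at least) & $4.03$ & $6.31$ & $7.36$ & $4.41$\\
Threshold, sharp & $2$ & $2$ & $2$ & $2$\\
Threshold, flat & $5$ & $10$ & $20$ & $50$\\
\hline
\end{tabular}
\end{table}

\subsection{Limitations}

The results are asymptotic in $\eta$, the constants $C$ are not explicit, and the flat regime requires $d\ge C^2$. We do not treat heterogeneous clients, non-Gaussian noise, or valleys with $S<C/d$. The escape time measures when the global model first reaches the rim of a valley. It does not describe where the model settles, or its test accuracy.

Highest-similarity selection is not synchronizing for $K\ge4$, because two distant pairs never interact, so it is not covered. Cosine similarity is covered only with a frozen block. For lowest-similarity selection with $d\ge2$, we locate the sharp-valley value only in $[2,\beta_K]$. Our flat-valley bound also weakens when $K(1-\alpha)$ is not small, as the last column of Table~\ref{tab} shows.

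\section{Conclusions}\label{s:con}

For IID clients with isotropic Gaussian noise and small steps, collaborator selection alone can produce an exponential preference for flat valleys. In-order selection has no such preference, while Euclidean lowest-similarity selection has one when $\alpha$ is close to one. For synchronizing strategies and the valleys considered here, the preference can offset a factor of at most $K/2$ in depth, and a simple threshold strategy approaches this factor arbitrarily closely.

\end{document}
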